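# Where blockwise feature selection stops when many features are influential

Claude

*Autonomous unpublished manuscript*

**Abstract.** One way of deciding how many ranked features a classifier should use is to add them in blocks of length $b$, and to stop when the cross-validated number of errors fails to fall. We determine where this rule stops, to first order and with explicit constants. We treat the centroid classifier, with features ranked by absolute differences of class means and a fixed number of folds. The data comprise $n$ observations, in two equal classes, on $p=n^{B+o(1)}$ independent Gaussian features, where $B>1$. The mean differences are $n^{-1/2}$ times independent draws from a fixed bounded distribution, and $b=O(n)$. If features are re-ranked within each fold, the error rate of the selected classifier converges to zero if and only if $b$ is of larger order than $n^{1/3}(\log n)^{2/3}$. Shorter, diverging blocks yield a constant multiple of $b^3/(\log b)^2$ features. If the ranking is computed only once, the rule selects $O_p(n)$ features and its error rate stays bounded away from zero. With re-ranking and a smoother criterion, blocks of larger order than $\log n$ suffice.

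*Keywords:* centroid classifier; cross-validation; feature ranking; moderate deviations; selection bias; stopping rule.

## 1. Introduction

### 1.1. Motivation and summary

Hall, Jin and Miller [9] studied classification problems in which thousands of features each carry a little information. They ranked the features and proposed three ways of cutting the list. The third, their method (3c), feeds the features to a classifier in blocks of length $b$ until cross-validation registers no improvement. They remarked, without giving a derivation, that $b$ should be proportional to the sample size $n$. In their simulation with 1000 influential features among 10,000, the method chose just 39, and its test error was about twice that of the other two methods.

Where does this rule stop, and how long must the blocks be for it to work? We answer both questions for the centroid classifier, with independent Gaussian features and a fixed number of folds.

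Suppose that the mean differences have a fixed bounded distribution on the scale $n^{-1/2}$, that $p=n^{B+o(1)}$ with $B>1$, and that $b=O(n)$. Almost perfect classification is then possible. Nevertheless, if features are re-ranked within each fold, the rule is asymptotically no better than guessing when $b$ is of smaller order than
$$n^{1/3}(\log n)^{2/3},$$
and it is consistent only when $b$ is of larger order. We find the number of selected features, and the error rate, on both sides of this threshold and on it. To first order, the proportion of influential features plays no part.

If the ranking is computed only once, selection bias moves the stopping point in a direction that depends on $b$. Short blocks now give more features than before, and long blocks give fewer. No block length $b=O(n)$ gives consistency.

These conclusions follow from one equation for the stopping point, given in Theorem 1, which also covers signals much weaker than $n^{-1/2}$. Section 4 gives a remedy, and Section 5 contains the proofs.

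### 1.2. Example

Some rough arithmetic shows the difficulty. Take the design of Section 5.1 of [9], with $c_0=1.2$, but increase $n$ to 2000. There are 160,000 influential features, each with mean difference 0.12, and the first few thousand places in the ranking contain almost nothing else. If $k$ of these features are weighted equally, the error rate is about $\Phi(-0.06\sqrt k)$, where $\Phi$ is the standard normal distribution function. This is 9.0% at $k=500$ and less than 0.01% at $k=4000$.

Now pass from 500 features to 520. About 50 of the 2000 validation cases cross the decision boundary, some in each direction. The net gain has mean about 8.5 and standard deviation about 7. Thus, roughly one time in eight, a block made up entirely of useful features appears not to help. A rule that stops at the first such event is unlikely to go much further.

### 1.3. Comments on the literature

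Error rates of centroid and independence classifiers in high dimensions, and the best number of ranked features, have been studied by Fan and Fan [6], Donoho and Jin [5] and Hall and Pham [10]. Our Lemma 2 is a calculation of the same kind. Ambroise and McLachlan [1] demonstrated the bias caused by selecting features outside the cross-validation loop. We take the terms *internal* and *external* cross-validation from that work and from McLachlan *et al.* [14].

Stopping rules for stepwise discriminant analysis were compared by Costanza and Afifi [3]. Wieczorek and Lei [18] analysed forward selection stopped by sequential cross-validation, in sparse regression with squared loss. Ohn *et al.* [15] gave conditions under which an early-stopped search through a sequence of models does not halt too soon. Apicella *et al.* [2] examined empirically how the validation criterion affects early stopping.

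Closest in spirit is the work of Ghosh and Hall [7], who showed that cross-validated error counts can estimate risk well and yet choose tuning parameters badly. The roughness responsible is related to the cube-root asymptotics of Kim and Pollard [12]. In our problem it is that of a count of diffusing particles lying on one side of a boundary. The fourth-root scaling of such systems goes back to Harris [11]; see also Swanson [17].

We know of no earlier determination of the stopping point, or of the critical block length, for a rule based on error counts. A local weak limit for the count would not supply them. The rule is stopped by the first of a long series of dependent rare events, and the rankings, weights and validation cases all come from the same data.

## 2. Methodology

### 2.1. Data and classifier

We observe $p$-vectors $X_1,\ldots,X_n$ with labels $I_i\in\{0,1\}$, and put $y_i=2I_i-1$. The sample is divided into $K\ge2$ folds, each containing $m$ observations from each class. Thus $n=2Km$. The value of $K$ is fixed.

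If $\mathcal A$ is a union of folds, let $\bar X_j^{\mathcal A}$ be the mean of the $j$th feature over $\mathcal A$, and define
$$z_j^{\mathcal A}=\frac{\sqrt n}{|\mathcal A|}\sum_{i\in\mathcal A}y_iX_{ij}.$$
We use the superscript $(f)$ for fold $f$, the superscript $(-f)$ for its complement, and no superscript for the full sample. The centroid classifier trained on $\mathcal A$, with feature set $J$, gives $x$ the label 1 when
$$\sum_{j\in J}z_j^{\mathcal A}\,(x_j-\bar X_j^{\mathcal A})>0 .$$

Let $\operatorname{err}(k)$ be the error rate of the classifier trained on the full sample with the $k$ features for which $|z_j|$ is largest. It is computed with equal class priors, conditionally on the training data and the population means.

### 2.2. Stopping rule

Classify the members of fold $f$ by training on the other folds, with a set $J_f(k)$ of $k$ features. In *external* cross-validation, $J_f(k)$ indexes the $k$ largest values of $|z_j^{(-f)}|$. In *internal* cross-validation it indexes the $k$ largest values of $|z_j|$. Let $N(k)$ be the total number of errors over all folds, with $N(k)=N(p)$ for $k>p$.

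For a block length $b=b(n)$ and a fixed integer $\ell\ge1$, put
$$\hat s=\min\{s\ge1: N((s+u)b)\ge N(sb)\ \text{for all } 1\le u\le\ell\},\qquad \hat r=\min(b\hat s,p).$$
The final classifier uses $\hat r$ features. Taking $\ell=1$ gives method (3c) of [9]. Larger values of $\ell$ let the rule look several blocks ahead before giving up.

### 2.3. Discussion

Features were ranked in [9] by marginal logistic likelihoods, and were shown there to be ordered approximately by their $z$-scores. We use the $z$-scores themselves. Our theorems are not asserted for the exact logistic ranking, for dependent or non-Gaussian noise, or for leave-one-out cross-validation. They are also first-order results. Logarithmically smaller terms are neglected, so the constants are only rough guides in small samples.

## 3. Properties of the stopping rule

### 3.1. Main result on stopping

Throughout, $p=p(n)\to\infty$ and
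$$X_{ij}=I_i\mu_j+Z_{ij},\qquad \mu_j=2\theta_jn^{-1/2}. \tag{3.1}$$
The $Z_{ij}$ are independent $N(0,1)$ variables. The $\theta_j$ are independent of them and of one another, with a common distribution $G$. This may depend on $n$, but it is supported in a fixed interval $[0,C_0]$ and is not concentrated at zero.

For $z=\theta+\sigma Z$, with $\theta\sim G$ and $Z$ an independent standard normal variable, define $t_\sigma$ and $g_\sigma$ by
$$p\,P\{|z|>t_\sigma(x)\}=x,\qquad g_\sigma(t)=E\{\theta\operatorname{sgn}(z)\mid |z|=t\}.$$
The expected signal in a feature of rank about $x$ is $\tau_0(x)=g_1\{t_1(x)\}$. The signal that cross-validation attributes to that feature is
$$\tau(x)=\begin{cases}g_\sigma\{t_\sigma(x)\},\ \text{ where }\sigma^2=K/(K-1),&\text{in the external case},\\ t_1(x)&\text{in the internal case}.\end{cases}$$
Put $\beta(s)=b\,\tau(sb)^2$.

Looking ahead enters only through a constant. Let $H$ be the positive definite $\ell\times\ell$ matrix with entries $H_{uv}=\frac12(\sqrt u+\sqrt v-\sqrt{|u-v|})$, and define
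$$\kappa=\min\{x^{\mathsf T}H^{-1}x:\ x_u\ge u\text{ for }1\le u\le\ell\}. \tag{3.2}$$
Then $\kappa=1$ when $\ell=1$, and $\kappa=2^{3/2}$ when $\ell=2$. The stopping point is determined by the equation
$$\kappa\,\beta(s)\exp\Big\{-\frac{s\beta(s)}{2n}\Big\}=16\sqrt s\,\log(1+s). \tag{3.3}$$

**Theorem 1.** *Assume (3.1), use either form of cross-validation, and fix $\delta\in(0,1)$.*

*(a) Suppose (3.3) has a root $s_*>0$ for which $r_*=bs_*\le p^{1-\delta}$, and that $\beta_*=\beta(s_*)$ satisfies $\beta_*\to\infty$ and $\beta_*=O(n\log n)$. Then, for each $\varepsilon>0$,*
$$P\big\{(1-\varepsilon)s_*\le\hat s\le\lceil(1+\varepsilon)s_*\rceil\big\}\to1, \tag{3.4}$$
*and*
$$-\Phi^{-1}\{\operatorname{err}(\hat r)\}=\{1+o_p(1)\}\,\tau_0(r_*)\,(\hat r/n)^{1/2}+O_p(n^{-1/2}). \tag{3.5}$$

*(b) If instead $\beta(1)=O(1)$ and $b\le p^{1-\delta}$, then $\hat s=O_p(1)$.*

Equation (3.3) can be interpreted as follows. At step $s$ the cross-validated error rate is about $\Phi(-\gamma)$, where $\gamma^2=s\beta(s)/n$. With $\phi=\Phi'$, one more short block reduces the expected count by about $M=n\phi(\gamma)\gamma/(2s)$. It also moves about $Q=ne^{-\gamma^2/2}/(\pi\sqrt s)$ cases across the boundary. The chance of no improvement is roughly $\exp\{-M^2/(2Q)\}$. For $\ell=1$, equation (3.3) says that this chance has risen to about $1/s$.

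Write $\gamma_*^2=s_*\beta_*/n$. Two rearrangements of (3.3) are useful:
$$\gamma_*^2e^{\gamma_*^2}=\frac{\kappa^2\beta_*^3}{256\,n\log^2(1+s_*)},\qquad 16\,s_*^{3/2}\log(1+s_*)=\kappa n\gamma_*^2e^{-\gamma_*^2/2}. \tag{3.6}$$
The right-hand side of the second identity is at most $2\kappa n/e$. Hence, for every signal distribution and block length covered by Theorem 1,
$$\hat s\le\{1+o_p(1)\}\Big(\frac{3\kappa n}{16e\log n}\Big)^{2/3}.$$
The bound is attained when $\gamma_*^2\to2$. It limits the number of blocks that the rule can accept, however many useful ones remain.

### 3.2. The critical block length

We next specialise to the case where
$$G\text{ does not depend on }n,\qquad p=n^{B+o(1)}\text{ with }B>1,\qquad b=O(n). \tag{3.7}$$
Let $\bar\theta>0$ be the upper endpoint of the support of $G$. The simulations in Section 5.1 of [9] have this scaling of $p$ and of the means, with $B=2$. We write $\sim_p$ when a ratio converges to 1 in probability.

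**Theorem 2.** *Assume (3.1) and (3.7), use external cross-validation, and put $\omega_n=b^3/(n\log^2n)$.*

*(a) If $\omega_n\to0$ then $\operatorname{err}(\hat r)\to\frac12$ in probability. Here $\hat r=O_p(1)$ if $b$ is bounded, while if $b\to\infty$,*
$$\hat r\sim_p\frac{\kappa^2\bar\theta^4}{1024}\,\frac{b^3}{\log^2b}.$$

*(b) If $\omega_n\to\omega\in(0,\infty)$ then $\hat r\sim_p n\gamma^2/\bar\theta^2$ and $\operatorname{err}(\hat r)\to\Phi(-\gamma)$ in probability, where $\gamma>0$ solves*
$$\gamma^2e^{\gamma^2}=\frac{9\kappa^2\bar\theta^6\omega}{1024}.$$

*(c) If $\omega_n\to\infty$ then $\hat r\sim_p\bar\theta^{-2}n\log\omega_n$ and $\operatorname{err}(\hat r)=\omega_n^{-1/2+o_p(1)}$.*

*In particular, $\operatorname{err}(\hat r)\to0$ in probability if and only if $b/\{n^{1/3}(\log n)^{2/3}\}\to\infty$.*

The theorem gives a precise sense to the advice in [9]. Blocks of length proportional to $n$ are much longer than consistency requires. However, $b=n^{a+o(1)}$ with $\frac13<a\le1$ gives an error rate of $n^{-(3a-1)/2+o_p(1)}$. So $a=1$ is needed to reach $n^{-1+o_p(1)}$, the level at which the validation errors run out.

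The distribution $G$ enters only through $\bar\theta$. To first order, the rule stops at the same place whether 1% or 99% of the features are influential. Looking ahead by a fixed number of blocks changes constants but not the threshold.

For weaker signals even $b\asymp n$ can fail. Take $p\asymp n^2$ and $b\asymp n$. Let $G$ put a fixed positive mass at $n^{-\nu}$, where $0<\nu<\frac14$, and the rest at zero. Formula (5.2) below shows that $\tau$ and $\tau_0$ are both of order $n^{-2\nu}\sqrt{\log n}$, so that $\beta_*=n^{1-4\nu+o(1)}$. By (3.5) and (3.6), the error rate converges to 0 if $\nu<\frac16$, and to $\frac12$ if $\nu>\frac16$. The boundary corresponds to mean differences of size $n^{-2/3}$.

### 3.3. Effect of ranking only once

**Theorem 3.** *Assume (3.1) and (3.7), and use internal cross-validation. Then $\hat r=O_p(n)$, and $P\{\operatorname{err}(\hat r)>\eta\}\to1$ for some $\eta>0$. If in addition $b=n^{a+o(1)}$, the following hold.*

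*(a) If $0<a<\frac13$ then $\operatorname{err}(\hat r)\to\frac12$ in probability, and*
$$\hat r\sim_p\Big\{\frac{\kappa(B-3a)}{16a}\Big\}^2b^3 .$$

*(b) If $\frac13<a\le1$ and $b=o(n)$ then $\hat r\sim_p xn$ and $\operatorname{err}(\hat r)\to\Phi(-\bar\theta\sqrt x)$ in probability, where*
$$x=\frac{3a-1}{2(B-1)}.$$

*(c) If $b/n\to b_0>0$ and $1/\{b_0(B-1)\}$ is not an integer, the conclusions of (b) hold with $x=b_0\lceil1/\{b_0(B-1)\}\rceil$.*

These formulae for $\hat r$ do not involve the signals at all. A short list produced in this way is therefore no evidence that few features matter. In case (b), measuring more features shortens the list and increases the error rate, even though the number of influential features grows in proportion to $p$.

Comparison with Theorem 2 shows that selection bias changes direction at $a=\frac13$. For $0<a<\frac13$ it increases $\hat r$ by a factor of order $\log^2n$. For $a>\frac13$ it reduces $\hat r$ by a factor of order $\log n$, and that is enough to destroy consistency.

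In the experiment mentioned in Section 1.1, $n=100$ and $p=n^2$. The 39 features found there are in line with a stopping point of order $n$ at most, although the sample is too small for a comparison of constants.

## 4. Stopping by the validated margin

The threshold in Theorem 2 is a consequence of counting errors. Smoother assessments, based on the discriminant scores themselves, go back to Lachenbruch and Mickey [13] and Glick [8]. In the present problem a simple choice is the mean standardised margin,
$$\Gamma(k)=\frac1K\sum_{f=1}^K\frac{\sum_{j\in J_f(k)}z_j^{(-f)}z_j^{(f)}}{\big\{n\sum_{j\in J_f(k)}(z_j^{(-f)})^2\big\}^{1/2}},$$
computed with external rankings. Put $\Gamma(k)=\Gamma(p)$ for $k>p$. Let $\tilde s$ be the first $s\ge1$ for which $\Gamma((s+1)b)\le\Gamma(sb)$, and let $\tilde r=\min(b\tilde s,p)$.

**Theorem 4.** *Assume (3.1) and (3.7), and that $b/\log n\to\infty$. Then for each $\varepsilon>0$, with probability converging to 1,*
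$$\tilde r\ge p^{1-\varepsilon}\qquad\text{and}\qquad\operatorname{err}(\tilde r)\le\exp(-n^{B-1-\varepsilon}).$$

For example, take $b\sim n^{1/4}$. With the same data, folds, rankings and blocks, counting errors leads to an error rate that converges to $\frac12$. Using $\Gamma$ leads to one that is smaller than any power of $1/n$.

## 5. Technical arguments

### 5.1. Reduction to independent chains

A *cell* $c=(f,y)$ consists of the $m$ observations in fold $f$ with $y_i=y$. Let $\bar X_j^c$ denote the cell means, and let $\mathcal G$ be the $\sigma$-field generated by all the cell means and all the $\theta_j$. The rankings and weights, in every fold, are $\mathcal G$-measurable.

The residuals $y_i(X_{ij}-\bar X_j^c)$, for $i\in c$, are independent of $\mathcal G$. Add to them an independent $N(0,1/m)$ variable for each pair $(c,j)$. This produces independent standard normal variables $\xi_{ij}$, independent of $\mathcal G$, such that the residuals equal $\xi_{ij}-\bar\xi_j^c$. Thus, for $i\in c$,
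$$y\,(X_{ij}-\bar X_j^{(-f)})=\xi_{ij}-\bar\xi_j^c+n^{-1/2}\big\{z_j^{(f)}+y\sqrt n\,(\bar X_j^{(f)}-\bar X_j^{(-f)})\big\}.$$

Let $j_1,j_2,\ldots$ be the ranking used for fold $f$. Put $w_k=z_{j_k}^{(-f)}$, and let $v_k$ be the quantity in braces when $j=j_k$. Define
$$V_{cs}=\sum_{k\le sb}w_k^2,\qquad A_{cs}=n^{-1/2}\sum_{k\le sb}w_kv_k,\qquad \gamma_{cs}=\frac{A_{cs}}{\sqrt{V_{cs}}},\qquad \alpha_{cs}^2=1-\frac{V_{cs}}{V_{c,s+1}},$$
$$Y_{is}=V_{cs}^{-1/2}\sum_{k\le sb}w_k\xi_{ij_k},\qquad U_{cs}=\frac1m\sum_{i\in c}Y_{is}.$$
Then, exactly,
$$N(sb)=\sum_cF_{cs}(U_{cs}),\qquad\text{where }F_{cs}(x)=\#\{i\in c:Y_{is}<x-\gamma_{cs}\}. \tag{5.1}$$

Given $\mathcal G$, the $n$ sequences $(Y_{is})_{s\ge1}$ are independent Markov chains with standard normal marginals. They satisfy
$$Y_{i,s+1}=(1-\alpha_{cs}^2)^{1/2}Y_{is}+\alpha_{cs}\zeta_{is},$$
with independent standard normal innovations $\zeta_{is}$. All the dependence between folds has been absorbed into $\mathcal G$.

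### 5.2. The ranked features

By Bayes' formula,
$$g_\sigma(t)=\frac{\int\theta\sinh(\theta t/\sigma^2)\,e^{-\theta^2/(2\sigma^2)}\,dG(\theta)}{\int\cosh(\theta t/\sigma^2)\,e^{-\theta^2/(2\sigma^2)}\,dG(\theta)}. \tag{5.2}$$
Since $x\coth x\le1+x$, the logarithmic derivative of $g_\sigma$ is bounded on $t\ge1$, uniformly in $G$. The logarithmic derivative of the density of $|z|$ is at most $-(t-C_0)/\sigma^2$. Its hazard rate is therefore at least $(t-C_0)/\sigma^2$, and so $|dt_\sigma/d\log x|\le\sigma^2/(t_\sigma-C_0)$ when $t_\sigma>C_0$. Also, normal tail bounds give
$$t_\sigma(x)^2\sim2\sigma^2\log(p/x), \tag{5.3}$$
uniformly in $0<x\le p^{1-\delta}$, for any fixed $\delta>0$.

Write $t=t_\sigma$, where $\sigma^2=K/(K-1)$ in the external case and $\sigma=1$ in the internal case. It follows that if $\psi$ is any of $t$, $\tau$ and $\tau_0$, or a product of two of them, then uniformly on that range
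$$\frac{\psi(x')}{\psi(x)}=\Big(\frac{x'}x\Big)^{o(1)},\qquad\text{and hence}\qquad\sum_{k\le r}\psi(k)\sim r\,\psi(r). \tag{5.4}$$

**Lemma 1.** *Let $S=S(n)\ge1$ satisfy $b(S+1)\le p^{1-\delta}$, and suppose that $\min_{1\le s\le S+1}\beta(s)/\log(1+S)\to\infty$. Then, uniformly in $c$ and $1\le s\le S$,*
$$\alpha_{cs}^2\sim_p\frac1{s+1},\qquad\gamma_{cs}\sim_p\Big\{\frac{s\beta(s)}n\Big\}^{1/2},\qquad\gamma_{c,s+1}-\gamma_{cs}\sim_p\Big\{\frac{\beta(s)}n\Big\}^{1/2}\big(\sqrt{s+1}-\sqrt s\big).$$

*Proof.* There are finitely many cells, so we may fix one. Let $T_1\ge T_2\ge\cdots$ be the ordered absolute values of its ranking statistics. Then $T_k=t(pu_k)$, where $u_1\le\cdots\le u_p$ are uniform order statistics. Their representation by exponential partial sums, and the strong law, give $\max_k|\log(pu_k/k)|=O_p(1)$. By (5.4), $T_k\sim_pt(k)$ and $g_\sigma(T_k)\sim_pg_\sigma\{t(k)\}$, uniformly in $k\le b(S+1)$.

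Condition on the absolute ranking statistics, and multiply each pair $(w_k,v_k)$ by the sign of its ranking statistic. This does not alter $V_{cs}$ or $A_{cs}$, and the pairs are conditionally independent. In the external case,
$$w_k=T_k,\qquad v_k=g_\sigma(T_k)+e_k,$$
where $e_k$ is a centred bounded variable plus an independent centred normal variable of bounded variance. In the internal case,
$$w_k=T_k+e_k',\qquad v_k=T_k+e_k,$$
where $(e_k,e_k')$ is centred normal with bounded covariance. This is because $z_j^{(-f)}-z_j$, $z_j^{(f)}-z_j$ and $\bar X_j^{(f)}-\bar X_j^{(-f)}$ are jointly independent of $z_j$.

Put $L=\log(1+S)$. By sub-Gaussian and sub-exponential tail bounds, the following estimates hold uniformly in $s\le S+1$. The sums of $T_ke_k$ and of $T_ke_k'$ over block $s$ are $O_p\{t(sb)\sqrt{bL}\}$. In the internal case the sums of $e_ke_k'$ and of $(e_k')^2$ are $O_p(b+L)$. Since $L=o\{\beta(s)\}$ and $t(sb)\to\infty$, we obtain
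$$V_{cs}-V_{c,s-1}\sim_pb\,t(sb)^2,\qquad \sqrt n\,(A_{cs}-A_{c,s-1})\sim_pb\,t(sb)\tau(sb).$$

By (5.4), $V_{cs}\sim_psb\,t(sb)^2$ and $\sqrt nA_{cs}\sim_psb\,t(sb)\tau(sb)$. This proves the first two claims. Moreover, $V_{c,s+1}/V_{cs}$ and $A_{c,s+1}/A_{cs}$ both equal $1+\{1+o_p(1)\}/s$. Therefore $\gamma_{c,s+1}/\gamma_{cs}=(1+1/s)^{1/2}+o_p(1/s)$, which proves the third. $\square$

**Lemma 2.** *If $1\le r_n\le p^{1-\delta}$ and $q\in(0,1)$ is fixed then, uniformly in integers $r\in[qr_n,r_n]$,*
$$-\Phi^{-1}\{\operatorname{err}(r)\}=\{1+o_p(1)\}\,\tau_0(r)(r/n)^{1/2}+O_p(n^{-1/2}).$$

*Proof.* Let $T_k=|z_{j_k}|$ be the ordered full-sample scores. The error rate in class $y$ equals $\Phi\{-\gamma_y(r)\}$, where
$$\gamma_y(r)=\frac{\sum_{k\le r}T_k\{g_1(T_k)+e_k\}}{(n\sum_{k\le r}T_k^2)^{1/2}} \tag{5.5}$$
and $g_1(T_k)+e_k=\operatorname{sgn}(z_{j_k})(\theta_{j_k}-y\sqrt n\,\bar Z_{j_k})$. Given the absolute scores, the $e_k$ are independent and centred, with bounded variances. Kolmogorov's maximal inequality gives
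$$\max_{r\le r_n}\Big|\sum_{k\le r}T_ke_k\Big|=O_p\Big\{\Big(\sum_{k\le r_n}T_k^2\Big)^{1/2}\Big\}. \tag{5.6}$$
Now use (5.4) and the first paragraph of the previous proof, noting that $-\Phi^{-1}\{\operatorname{err}(r)\}$ lies between $\gamma_{-1}(r)$ and $\gamma_1(r)$. $\square$

### 5.3. Increments of the error count

We now condition on $\mathcal G$. On suitable $\mathcal G$-measurable events, with probabilities converging to 1, the $o_p(1)$ terms in Lemma 1 are bounded by a deterministic null sequence. We may therefore treat $\alpha_{cs}$ and $\gamma_{cs}$ as deterministic arrays.

For $i\in c$ and $0\le u\le\ell$, put
$$D_{isu}=1(Y_{is}<-\gamma_{cs})-1(Y_{i,s+u}<-\gamma_{c,s+u}),\qquad W_{su}=\sum_iD_{isu},$$
and let $W_s=(W_{s1},\ldots,W_{s\ell})^{\mathsf T}$. Define
$$Q_s=\frac m{\pi\sqrt s}\sum_ce^{-\gamma_{cs}^2/2},\qquad M_s=m\sum_c\phi(\gamma_{cs})\max_{0\le u<\ell}|\gamma_{c,s+u+1}-\gamma_{c,s+u}|.$$

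**Lemma 3.** *Let $S\to\infty$ with $S=O(n^{2/3})$, and put $L=\log S$. Suppose that, for some $\eta>0$ and uniformly in $c$ and $s\le S+\ell$,*
$$\alpha_{cs}^2\sim\frac1{s+1},\qquad\gamma_{cs}=o(\sqrt s),\qquad\gamma_{c,s+1}-\gamma_{cs}=o(1/\sqrt s),\qquad Q_s\ge n^\eta. \tag{5.7}$$
*Then the following hold, with (a) and (b) uniform in $s\le S$ and $1\le u\le\ell$.*

*(a) We have $|EW_{su}|\le\{u+o(1)\}M_s$ and $\operatorname{cov}(W_s)=O(Q_s)$. If also $s\to\infty$, then $\operatorname{cov}(W_s)=Q_s\{H+o(1)\}$.*

*(b) $N(sb)-N((s+u)b)=W_{su}+o_p(M_s+\sqrt{Q_s})+O_p(Q_s\sqrt{L/n})$.*

*(c) If $q,\rho\in(0,1)$ are fixed, and $\kappa M_s^2\le2\rho^2Q_sL$ for all $qS\le s\le S$, then $P(\hat s\le S)\to1$.*

*Proof of (a).* By (5.7), $\phi$ varies by a factor $1+o(1)$ over an interval containing $\gamma_{cs},\ldots,\gamma_{c,s+\ell}$. Hence
$$EW_{su}=m\sum_c\{1+o(1)\}\,\phi(\gamma_{cs})\,(\gamma_{c,s+u}-\gamma_{cs}), \tag{5.8}$$
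which gives the bound on the mean.

The derivative of a bivariate normal distribution function with respect to the correlation equals the density (Plackett [16]). Consequently, two standard normal variables with correlation $\cos\vartheta$ fall on opposite sides of $-\gamma$ with probability
$$\frac1\pi\int_0^\vartheta\exp\Big(-\frac{\gamma^2}{1+\cos x}\Big)\,dx .$$
For $Y_{i,s+u}$ and $Y_{i,s+v}$, with $u\ne v$, we have $\vartheta^2=O(1/s)$, and $\vartheta^2\sim|u-v|/s$ as $s\to\infty$. In addition $\gamma_{cs}\vartheta\to0$. Replacing both thresholds by $-\gamma_{cs}$ changes the probability by $o\{\phi(\gamma_{cs})/\sqrt s\}$.

Thus $\sum_iE(D_{isu}-D_{isv})^2$ is $O(Q_s)$, and it equals $Q_s\{\sqrt{|u-v|}+o(1)\}$ as $s\to\infty$. Since $D_{is0}=0$, it follows in the latter case that
$$\sum_iE(D_{isu}D_{isv})=Q_s\{H_{uv}+o(1)\}. \tag{5.9}$$
The products of means contribute $o(Q_s)$.

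*Proof of (b).* Put $x_0=n^{-1/2}\log n$. Each $U_{cs}$ is $N(0,1/m)$, so with probability converging to 1 all of those under consideration lie in $[-x_0,x_0]$. Since $\gamma_{cs}x_0\to0$, the mean of $F_{cs}(x_0)-F_{cs}(-x_0)$ is $O(Q_s\sqrt s\,x_0)$.

Apply Bernstein's inequality to $F_{cs}(x)-F_{cs}(0)$ on a grid of at most $n+1$ points in $[-x_0,x_0]$, chosen so that the mean changes by at most 1 between neighbours. Use monotonicity between grid points, and a union bound over the grid, $c$ and $s$. This gives, uniformly in $c$ and $s$,
$$\sup_{|x|\le x_0}\big|F_{cs}(x)-F_{cs}(0)-m\{\Phi(x-\gamma_{cs})-\Phi(-\gamma_{cs})\}\big|=O_p\big\{(Q_s\sqrt s\,x_0\log n)^{1/2}+\log n\big\}.$$
The right-hand side is $o_p(\sqrt{Q_s})$, because $\sqrt s=O(n^{1/3})$ and $Q_s\ge n^\eta$. Note also that $Q_{s+u}\asymp Q_s$.

In view of (5.1), it remains to bound
$$m\sum_c\Big[\{\Phi(U_{cs}-\gamma_{cs})-\Phi(U_{c,s+u}-\gamma_{c,s+u})\}-\{\Phi(-\gamma_{cs})-\Phi(-\gamma_{c,s+u})\}\Big].$$
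By the mean value theorem this is
$$o_p(M_s)+O_p\Big\{m\sum_c\phi(\gamma_{cs})\,|U_{c,s+u}-U_{cs}|\Big\}.$$
The variable $U_{c,s+u}-U_{cs}$ is centred normal with variance $O\{1/(ns)\}$, so it is $O_p\{\sqrt{L/(ns)}\}$ uniformly in $s$. This proves (b).

*Proof of (c).* We show that the chains forget enough in $h=\lceil L\rceil$ steps to give the rule a fresh chance of stopping. Let $\mathcal F_s$ be generated by all the chains up to time $s$, and take $qS\le s\le S$.

If $Y_{i\cdot}+\gamma_{c\cdot}$ changes sign between times $s'$ and $s'+1$, where $s\le s'<s+\ell$, then (5.7) implies that
$$|Y_{is'}+\gamma_{cs'}|\le\text{const.}\,s^{-1/2}(1+|\zeta_{is'}|).$$
Given $\mathcal F_{s-h}$, the variable $Y_{is'}$ is normal with variance at least $\text{const.}\,h/s$, and it is independent of $\zeta_{is'}$. Therefore, whatever the past,
$$E(|D_{isu}|\mid\mathcal F_{s-h})\le\text{const.}\,h^{-1/2}. \tag{5.10}$$

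Let $R_i$ denote the conditional mean, given $\mathcal F_{s-h}$, of either $D_{isu}$ or $D_{isu}D_{isv}$. The $R_i$ are independent, they are bounded by $\text{const.}\,h^{-1/2}$, and $\sum_iE|R_i|=O(Q_s)$. Their variances therefore sum to $O(Q_sh^{-1/2})$. Since $L=o(Q_s)$, Bernstein's inequality gives
$$P\Big\{\Big|\sum_i(R_i-ER_i)\Big|>h^{-1/8}\sqrt{Q_sL}\Big\}\le2\exp(-\text{const.}\,h^{1/4}L)=o(1/S).$$
Let $\mathcal E_s\in\mathcal F_{s-h}$ be the event that none of these finitely many deviations occurs. All the $\mathcal E_s$ hold simultaneously with probability converging to 1. On $\mathcal E_s$, by (a), (5.9) and (5.10),
$$E(W_{su}\mid\mathcal F_{s-h})\le\{\rho+o(1)\}\,u\sqrt{2Q_sL/\kappa},\qquad\operatorname{cov}(W_s\mid\mathcal F_{s-h})=Q_s\{H+o(1)\}.$$
For the covariance we used $|D_{isu}|=D_{isu}^2$, which with (5.10) bounds the sum of squared conditional means by $O(Q_sh^{-1/2})$.

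We need a standard moderate-deviation bound. Let $W$ be a sum of independent, uniformly bounded $\ell$-vectors, with covariance $Q\{H+o(1)\}$. Let $L\to\infty$ with $L=o(Q)$. Taylor expansion shows that, for each fixed $\lambda$,
$$L^{-1}\log E\exp\{\sqrt{L/Q}\;\lambda^{\mathsf T}(W-EW)\}\to\tfrac12\lambda^{\mathsf T}H\lambda .$$
By the Gärtner–Ellis theorem ([4], Theorem 2.3.6), for every open set $\mathcal O$,
$$\liminf L^{-1}\log P\{(W-EW)/\sqrt{QL}\in\mathcal O\}\ge-\inf_{x\in\mathcal O}\tfrac12x^{\mathsf T}H^{-1}x .$$
This holds along every such sequence of distributions. It therefore holds uniformly for the conditional distributions of $W_s$ on the events $\mathcal E_s$.

Choose $\rho<\rho_1<1$, and take $\mathcal O=\{x:x_u<-\rho_1u\sqrt{2/\kappa}\text{ for all }u\}$. By (3.2), the infimum equals $\rho_1^2$, which is less than $\rho_1$. Hence there is $\eta_1>0$ such that, for large $n$ and on $\mathcal E_s$,
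$$P\Big(\max_{1\le u\le\ell}W_{su}\le-\eta_1\sqrt{Q_sL}\ \Big|\ \mathcal F_{s-h}\Big)\ge S^{-\rho_1}. \tag{5.11}$$

Consider values of $s$ in $[qS,S]$ spaced $h+\ell$ apart. There are at least $\text{const.}\,S/h$ of them, and $W_s$ is $\mathcal F_{s+\ell}$-measurable. By successive conditioning, the probability that all the $\mathcal E_s$ hold, but the event in (5.11) never occurs, is at most
$$(1-S^{-\rho_1})^{\text{const.}\,S/h}\to0 .$$
On $[qS,S]$ the remainder in (b) is uniformly $o_p(\sqrt{Q_sL})$, because $Q_s/n\le s^{-1/2}\to0$. So, with probability converging to 1, some $s\le S$ satisfies $N((s+u)b)>N(sb)$ for all $1\le u\le\ell$. $\square$

### 5.4. Proof of Theorem 1

Under the assumptions of (a), equation (3.3) shows that $s_*$ is bounded away from zero. It also shows that $s_*\to\infty$ whenever $\beta_*=O(n)$, and that
$$s_*=O(\beta_*^2),\qquad s_*=O(n^{2/3}),\qquad\gamma_*^2\le2\log\beta_*+O(1). \tag{5.12}$$
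Once (3.4) is proved, (3.5) follows from Lemma 2 and (5.4). We apply the lemmas with $\delta/2$ in place of $\delta$. It is enough to treat small $\varepsilon$ and, by passing to subsequences, the following two cases.

**Case 1: $\beta_*\le n^{1-4\eta}$ for some $\eta>0$.** Take $\varepsilon<\eta$, $S=\lfloor(1+\varepsilon)s_*\rfloor$ and $L=\log S$. By (5.4) and (5.12), $L=O(\log\beta_*)$, and $\beta(s)=\beta_*^{1+o(1)}$ for $1\le s\le S+\ell+1$. Lemma 1 therefore applies and gives the first three parts of (5.7).

On this range $\gamma_{cs}^2\le(1+2\varepsilon)\gamma_*^2$, and $\gamma_*^2\le2\log n$. By (3.3),
$$Q_s\ge\text{const.}\,n^{1-2\varepsilon}s_*^{-1/2}e^{-\gamma_*^2/2}\ge\text{const.}\,n^{1-2\varepsilon}/\beta_*\ge n^\eta .$$
Thus Lemma 3 is available.

Lemma 1 and (5.8) give $EW_{su}\asymp M_s\asymp Q_s\{\beta(s)/n\}^{1/2}$. In particular, $M_s=o(Q_s)$. As $s\to\infty$ we have, more precisely,
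$$EW_{su}\sim uM_s,\qquad\frac{\kappa M_s^2}{2Q_s}\sim\frac{\kappa\beta(s)}{16\sqrt s}\cdot\frac1{2K}\sum_ce^{-\gamma_{cs}^2/2}. \tag{5.13}$$
The second relation holds up to constant factors for every $s\le S$.

*Upper bound.* For $(1+\varepsilon/2)s_*\le s\le S$ we have $\gamma_{cs}\ge\gamma_*$ and $\beta(s)\sim\beta_*$. By (3.3) and (5.13),
$$\frac{\kappa M_s^2}{2Q_s}\le\{(1+\varepsilon/2)^{-1/2}+o(1)\}L .$$
Lemma 3(c) gives $P(\hat s\le S)\to1$.

*Lower bound.* For $s\le(1-\varepsilon)s_*$, relation (5.4) gives $\gamma_{cs}\le\gamma_*$ and $\beta(s)/\sqrt s\ge(s_*/s)^{1/3}\beta_*/\sqrt{s_*}$. Hence
$$\frac{\kappa M_s^2}{2Q_s}\ge\begin{cases}\text{const.}\,s_*^{1/6},&1\le s\le\sqrt{s_*},\\ (1+\varepsilon/3)L,&\sqrt{s_*}<s\le(1-\varepsilon)s_*.\end{cases} \tag{5.14}$$

The Karush–Kuhn–Tucker conditions for (3.2) show that the minimiser is $H\lambda$, for a vector $\lambda$ with nonnegative entries satisfying $\lambda^{\mathsf T}H\lambda=\sum_uu\lambda_u=\kappa$. The variable $\lambda^{\mathsf T}W_s$ is a sum of independent bounded terms, with mean of exact order $M_s$ and variance $O(Q_s)$. For $s>\sqrt{s_*}$, its mean and variance are asymptotic to $\kappa M_s$ and $\kappa Q_s$.

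Take $\eta_2>0$ sufficiently small. Since $M_s=o(Q_s)$, Bernstein's inequality and (5.14) give
$$\sum_{s\le(1-\varepsilon)s_*}P(\lambda^{\mathsf T}W_s\le\eta_2M_s)\le\sqrt{s_*}\exp(-\text{const.}\,s_*^{1/6})+s_*e^{-(1+\varepsilon/4)L}\to0 .$$
On this range the remainder in Lemma 3(b) is uniformly $o_p(M_s)$, by (5.14) and because $L=o\{\beta(s)\}$. So, with probability converging to 1,
$$\sum_u\lambda_u\{N(sb)-N((s+u)b)\}>0\qquad\text{for every }s\le(1-\varepsilon)s_* .$$
The rule stops at none of these values of $s$.

**Case 2: $\beta_*=n^{1+o(1)}$.** Here (5.12) gives $s_*=n^{o(1)}$, and then (3.3) gives $\gamma_*^2\sim2\log n$. Lemma 1 applies with $S=\lceil(1+\varepsilon)s_*\rceil$, and $\gamma_{cs}=O(\sqrt{\log n})$ for $s\le S$.

We have $\gamma_{cS}\ge\{(2+\varepsilon)\log n\}^{1/2}$, and $Y_{iS}-U_{cS}$ is centred normal with variance at most 1. Hence $N(Sb)=0$ with probability converging to 1, which forces $\hat s\le S$.

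Put $E_s=m\sum_c\Phi(-\gamma_{cs})$. Bound $F_{cs}(U_{cs})$ between $F_{cs}(-x_0)$ and $F_{cs}(x_0)$, where $x_0=n^{-1/2}\log n$. Bernstein's inequality then gives, uniformly in $s\le S$,
$$N(sb)=E_s+O_p\big(n^{-1/3}E_s+\sqrt{E_s\log n}+\log n\big). \tag{5.15}$$
If $s<(1-\varepsilon)s_*$ then $\gamma_{cs}^2\le(2-\varepsilon)\log n$, so $E_s\ge n^{\varepsilon/3}$. The function $\Phi(-x)e^{x^2/2}$ is decreasing, and $\gamma_{c,s+1}^2-\gamma_{cs}^2\sim\beta(s)/n=n^{o(1)}$. Therefore $E_s-E_{s+1}\ge n^{-o(1)}E_s$. This dominates the remainders in (5.15) at both $s$ and $s+1$. With probability converging to 1, the count thus falls at every such step. This completes the proof of (a).

**Part (b).** Since $t_1(b)\to\infty$, only external cross-validation is involved. Let $S\to\infty$ with $S\le\log\min(n,p)$. By (5.4), $\beta(s)\le S^{o(1)}$ for $1\le s\le S+\ell+1$.

In the external case, the proof of Lemma 1 gives its estimates of $V_{cs}$ and $\alpha_{cs}$ without any condition on $\beta(s)$. It also gives
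$$\sqrt n\,|A_{cs}-A_{c,s-1}|=O_p\big[t(sb)\sqrt b\,\{\beta(s)+\log S\}^{1/2}\big].$$
Hence, with probability converging to 1, for all $c$ and $s\le S+\ell$,
$$|\gamma_{cs}|\le S^{1/8}\sqrt{s/n},\qquad|\gamma_{c,s+1}-\gamma_{cs}|\le S^{1/8}/\sqrt{ns}.$$
Then (5.7) holds, with $Q_s\asymp n/\sqrt s$, and $M_s^2/Q_s=O(S^{-1/4})$ for $S/2\le s\le S$. By Lemma 3(c), $P(\hat s\le S)\to1$. Since $S$ may diverge arbitrarily slowly, $\hat s=O_p(1)$. $\square$

### 5.5. Proofs of Theorems 2–4

For fixed $G$, formula (5.2) shows that $g_\sigma(t)\to\bar\theta$ as $t\to\infty$. Thus $\tau_0$, and the external version of $\tau$, converge to $\bar\theta$ uniformly on $(0,p^{1-\delta}]$.

For either form of cross-validation, the left-hand side of (3.3) exceeds the right-hand side as $s\downarrow0$, by (5.4). Under (3.7) it is smaller when $sb=n\log^2n$. So there is a root with $r_*\le n\log^2n$, and this is at most $p^{1-\delta}$ for small $\delta$.

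*Proof of Theorem 2.* If $b$ is bounded, use Theorem 1(b) and Lemma 2. If $b\to\infty$ then $\beta_*\sim b\bar\theta^2$ and $s_*\to\infty$. Theorem 1(a) gives
$$\hat r\sim_p r_*\sim n\gamma_*^2/\bar\theta^2,\qquad-\Phi^{-1}\{\operatorname{err}(\hat r)\}=\{1+o_p(1)\}\gamma_*+o_p(1).$$
The first identity in (3.6) becomes
$$\gamma_*^2e^{\gamma_*^2}\sim\frac{\kappa^2\bar\theta^6\omega_n}{256}\Big\{\frac{\log n}{\log(1+s_*)}\Big\}^2, \tag{5.16}$$
where $1\le\log(1+s_*)\le\log n$ for large $n$.

Suppose $\omega_n\to0$. If $\gamma_*$ were bounded away from zero along a subsequence, then $s_*=n\gamma_*^2/\beta_*\ge n^{2/3+o(1)}$ along it, contradicting (5.16). So $\gamma_*\to0$, and (3.3) gives
$$s_*\sim\frac{\kappa^2\beta_*^2}{1024\log^2\beta_*}. \tag{5.17}$$
This proves (a).

Suppose next that $\omega_n=n^{o(1)}$ and that $\omega_n$ is bounded away from zero. By (5.16) and (5.12), $\gamma_*^2$ is bounded away from zero and is $O(\log n)$. Hence $\log(1+s_*)\sim\frac23\log n$. Substituting in (5.16) proves (b), and shows that $\gamma_*^2\sim\log\omega_n$ if $\omega_n\to\infty$. If instead $\log\omega_n\asymp\log n$, the same relation follows on taking logarithms in (5.16). Part (c) and the final assertion follow by considering subsequences. $\square$

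*Proof of Theorem 3.* By (5.3), $\tau(r_*)^2\sim2\log(p/r_*)$. At any $s$ below a small enough constant, the left-hand side of (3.3) exceeds the right-hand side for large $n$. So $s_*$ is bounded away from zero, $\tau(r_*)^2\asymp\log n$, and $\beta_*\asymp b\log n$. Theorem 1(a) therefore applies.

By (5.12), $r_*=n\gamma_*^2/\tau(r_*)^2=O(n)$. Hence $\hat r$ is at most a fixed multiple of $n$ with probability converging to 1, and (3.5) bounds the error rate away from zero.

If $0<a<\frac13$ then (3.6) gives $\gamma_*\to0$, so (5.17) holds. Thus $r_*=n^{3a+o(1)}$, $\beta_*\sim2(B-3a)\,b\log n$ and $\log\beta_*\sim a\log n$. Substitution in (5.17) and (3.5) proves (a).

If $a>\frac13$ then (3.6) gives $\gamma_*^2\sim(3a-1)\log n$. Hence $r_*\asymp n$ and $\tau(r_*)^2\sim2(B-1)\log n$, so that
$$\frac{r_*}n\to\frac{3a-1}{2(B-1)}.$$
When $b=o(n)$ we have $s_*\to\infty$, and (b) follows. When $b/n\to b_0$ we have $s_*\to1/\{b_0(B-1)\}$, and (c) follows from (3.4) and (3.5). $\square$

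*Proof of Theorem 4.* The terms involving $y$ cancel between the two cells of each fold, so $\Gamma(sb)=(2K)^{-1}\sum_c\gamma_{cs}$. Fix a small $\delta>0$, and take $S=\lceil p^{1-\delta}/b\rceil$. Then $\beta(s)\sim b\bar\theta^2$ for $s\le S+1$, and $\log(1+S)=O(\log n)$. By Lemma 1, with probability converging to 1, every $\gamma_{cs}$ increases strictly up to $s=S+1$. On that event, $\tilde r\ge p^{1-\delta}$.

The bound (5.6) remains valid for $r_n=p$, and $\sum_{k\le p}T_k^2=O_p(p)$. All the terms $T_kg_1(T_k)$ are nonnegative. With probability converging to 1, the first $\lceil p^{1-\delta}\rceil$ of them exceed 1. It follows from (5.5) that, with probability converging to 1,
$$\min_{y=\pm1}\ \min_{p^{1-\delta}\le r\le p}\gamma_y(r)\ge p^{1/2-2\delta}n^{-1/2}.$$
Since $\Phi(-x)\le e^{-x^2/2}$ for $x\ge0$, and $\delta$ is arbitrarily small, the theorem follows. $\square$
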